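\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\done}{\hfill$\square$}

\title{Automated and model-free inference for randomized clinical trials with outcome-blind, data-driven weighting and allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regulators ask that covariate adjustment in a randomized trial be pre-specified. Van Lancker, D\'iaz and Vansteelandt showed that for the outcome model it can suffice to pre-specify an algorithm, but they kept the propensity score model fixed and the randomization simple. The first restriction matters: one step of variable selection in the propensity score can bring the Type I error of the usual test arbitrarily close to one.

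We study weighting estimators whose treatment allocation and weights come from arbitrary algorithms that do not see the outcomes. We assume bounded outcomes with non-degenerate noise, weights with a bounded empirical fourth moment, and allocation probabilities (sequential, or pairwise within small blocks) bounded away from zero. We prove that the distribution of the estimator given the covariates, convolved with Neyman's normal term for effect heterogeneity, can be estimated uniformly \emph{if and only if} the estimator is uniformly consistent. No convergence rate, sparsity, stability, sample splitting or asymptotic normality is needed. This gives asymptotically valid intervals for the average effect given the covariates. It gives exact asymptotic coverage for the population effect when the conditional distribution of the estimator is asymptotically non-random.

Under simple 1:1 randomization with a mean-square consistent propensity score learner, a simple bootstrap suffices. In that setting, a non-adaptive adjustment, computed before randomization, also matches or improves on the learner's mean squared error to first order.
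\end{abstract}

\section{Introduction}

Baseline covariates can enter a randomized trial in three places: in a model for the outcome, in weights that correct chance imbalances, and in the allocation of treatment. The last two do not require outcomes. They can be completed before any endpoint is seen, which makes them attractive when objectivity is a concern \citep{shen,williamson}.

\citet{vdv} showed that the first use can be automated. If outcome predictions converge to some limit, correct or not, then cross-fitting or ultra-sparsity yields intervals with exact asymptotic coverage. They also consider estimating the known propensity score, which can recover precision lost to a poor outcome model. Here automation stops: their Section 6 requires a fixed parametric model and excludes variable selection. They also set aside the covariate-adaptive allocation of the trial on which their simulations are based.

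These restrictions reflect a real difficulty. When the outcome model is wrong, errors in the estimated propensity score affect the treatment effect estimator at first order. The estimator may then be non-normal, have a bias larger than its standard error, or converge more slowly than $n^{-1/2}$. Allocation algorithms can also produce non-normal estimators. The usual response is to derive a limit theorem for each algorithm, under conditions adapted to it.

We show that such limit theorems can be bypassed. An algorithm that does not use outcomes can be rerun on the trial's own covariates as often as one likes. The reruns call for outcomes that were not observed. Replacing these by inverse probability weighted outcomes introduces an error that is not small. Across reruns, however, this error behaves like normal noise with an estimable variance, and it can be removed.

\paragraph{Our Contributions.}
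Throughout we assume bounded outcomes and predictions, non-degenerate outcome noise, and weights with a bounded empirical fourth moment.
\begin{enumerate}
\item We give one resampling method for arbitrary outcome-blind algorithms for allocation and weighting. It estimates the conditional distribution of the treatment effect estimator, bias included, up to Neyman's term for effect heterogeneity. Its finite-sample error bound is governed by a number that can be computed before outcomes are collected (Theorem \ref{thm:main}).
\item When allocation probabilities are bounded away from zero, the method works whenever the estimator is uniformly consistent. If the estimator is not, no method can estimate this distribution uniformly (Theorem \ref{thm:iff}). Corollary \ref{cor:ci} gives the resulting confidence intervals.
\item Under simple 1:1 randomization, a bootstrap without deconvolution is valid for any propensity score learner whose mean squared error tends to zero, however slowly (Theorem \ref{thm:boot}). Data-adaptive outcome predictions can be added under a product condition.
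\item In the same setting, selection in the propensity score has no first-order advantage over pre-specification. From any such learner we construct fixed features that give an exactly unbiased, asymptotically normal estimator with no larger first-order mean squared error (Theorem \ref{thm:fixed}).
\end{enumerate}

\paragraph{Organization of the Paper.}
Section \ref{sec:back} covers earlier work, notation and an example in which regular inference fails. Section \ref{sec:gen} contains the general method, and Section \ref{sec:boot} its simplification for propensity score learners. Section \ref{sec:fixed} concerns precision, and Section \ref{sec:disc} discusses limitations. The assumptions and all proofs are in Appendix \ref{app}.

\section{Background}\label{sec:back}

\subsection{Relation to Prior Literature}

That estimating a known propensity score can improve precision is classical for parametric models \citep{henmi} and for sieves \citep{hir}. \citet{su} let the dimension $d$ of a logistic propensity score model grow, and obtain normality after a bias correction when $n$ is large compared with $d^{3/2}$. They do not assume that the propensity score is known. We do, and in return place no restriction on the form or dimension of the learner. \citet{balzer} select the propensity score model using the outcomes, which is outside our framework.

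Linear regression adjustment is also an outcome-blind weighting method. Bias corrections and normal limits with many covariates have been obtained by \citet{lei}, \citet{chiang}, \citet{lu} and \citet{gu}; see \citet{zhao26} for generalized linear models. \citet{zhaoding} derive the non-normal limit that follows a preliminary test of covariate balance. Each of these analyses uses the algebraic form of its estimator.

The literature on allocation likewise proceeds by class of design. \citet{shao} justify a bootstrap under a covariate-adaptive biased coin, and \citet{bugni} treat designs that balance finitely many strata. \citet{bannick} choose the estimator so that its limit is the same across such designs. \citet{ldr} and \citet{wangli} treat rerandomization by the Mahalanobis distance. \citet{lizhao} allow general adaptive designs and black-box outcome models, for estimators that weight by the sequential assignment probabilities and therefore have a martingale structure. Our estimator need not have that structure; only the resampling error does.

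For general designs, variances can be bounded using joint assignment probabilities \citep{ht,aronow}, but a variance does not determine a non-normal distribution. The resampling methods of \citet{imbens} and \citet{cohen} are justified through central limit theorems. \citet{leeb} showed that post-selection distributions generally cannot be estimated uniformly. Their argument does not apply here, because selection is driven by the treatment assignments, whose distribution is known.

Our tools are borrowed. The eigenvalue in \eqref{eq:kappa} is a version of the accidental bias of \citet{efron}; see also \citet{harshaw}. The proof combines the product martingale of \citet{mcleish}, the two-replicate argument of \citet{hoeffding}, and Fourier deconvolution \citep{stefanski}. The bootstrap in Section \ref{sec:boot} is related to half-sampling \citep{mccarthy}.

\subsection{Notation and Estimand}\label{sec:notation}

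Participant $i=1,\dots,n$ has baseline covariates $X_i$ of any type and dimension, potential outcomes $Y_i(0)$ and $Y_i(1)$, treatment $Z_i\in\{0,1\}$, and observed outcome $Y_i=Y_i(Z_i)$. Unless stated otherwise, all probabilities are conditional on $\bX=(X_1,\dots,X_n)$. Given $\bX$, the participants' potential outcomes are independent. Distributions and algorithms may change with $n$.

An \emph{outcome-blind procedure} is a pre-specified randomized algorithm that takes $\bX$, generates the assignments $Z=(Z_1,\dots,Z_n)$, and then computes signed weights $W=(W_1,\dots,W_n)$ from $(\bX,Z)$. Let $h_i(z)$ be outcome predictions that are fixed given $\bX$. They may be arbitrarily wrong, or zero. We study
\begin{equation}\label{eq:est}
\hat\theta=\frac1n\sum_{i=1}^n(W_iR_i+D_i),\qquad R_i=Y_i-h_i(Z_i),\qquad D_i=h_i(1)-h_i(0).
\end{equation}
The augmented inverse probability weighted (AIPW) estimator has $W_i=Z_i/\hat\pi_i-(1-Z_i)/(1-\hat\pi_i)$, with $\hat\pi_i$ the fitted propensity score. Balancing weights, matching and post-stratification also have the form \eqref{eq:est}. So does standardization by linear, ridge or kernel regression, if it is tuned without the outcomes.

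Let $\tau_i=E\{Y_i(1)-Y_i(0)\}$, and define
\[
\theta_n=\frac1n\sum_i\tau_i,\qquad \omega^2=\frac1n\sum_i(\tau_i-\theta_n)^2 .
\]
Thus $\theta_n$ is the average effect given the covariates, and $\omega^2$ measures effect heterogeneity. For independent and identically distributed (i.i.d.) participants, the population effect $\theta$ is the unconditional mean of $\theta_n$. Let $F$ be the distribution function of $T=\sqrt n(\hat\theta-\theta_n)$, and put
\[
H=F*N(0,\omega^2).
\]
The distribution $H$ is what we will estimate. The term $\omega^2$ goes back to \citet{neyman}. Already for the difference in means it is contained in the usual variance estimator, making it conservative for $\theta_n$ and exact for $\theta$.

Finally, define the \emph{imbalance vector} $e\in\mathbb R^{2n}$ and the number $\kappa$ by
\begin{equation}\label{eq:kappa}
e_i(1)=Z_iW_i-1,\qquad e_i(0)=(1-Z_i)W_i+1,\qquad \kappa=\frac{1+\lambda_{\max}\{E(ee^\top)\}}{n}.
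\end{equation}
The value of $\kappa$ depends only on $\bX$ and the procedure, so it can be found by simulation.

\subsection{Regular Inference after Propensity Score Selection}\label{sec:example}

Let $U=\pm1$ be an unmeasured prognostic factor with mean zero. Suppose we measure $p$ proxies $X^{(j)}=UV_j$, where the $V_j=\pm1$ have mean $1/2$ and are independent of each other and of $U$. Let $Y$ equal $U$ plus independent, centered, bounded noise, so that treatment has no effect. Allocate by fair coin tosses. Select the covariate with the largest absolute score statistic for predicting $Z$, fit a logistic propensity score on it, and take $h=0$.

The resulting $\hat\theta$ post-stratifies on the selected covariate. For a fixed $j$, this estimator has influence function $2(2Z-1)(Y-X^{(j)}/2)$. For fixed $p$ we therefore have, unconditionally,
\[
\sqrt n\,\hat\theta\ \Rightarrow\ 2G_Y-G_{\hat\jmath},\qquad \hat\jmath=\arg\max_j|G_j|,
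\]
where $(G_Y,G_1,\dots,G_p)$ is the normal limit of $n^{-1/2}\sum_i(2Z_i-1)(Y_i,X_i^{(1)},\dots,X_i^{(p)})$. The $G_j$ are standard normal with common correlation $1/4$, so $|G_{\hat\jmath}|\to\infty$ in probability as $p\to\infty$. The usual influence function variance estimator tends to $4E(Y^2)$ for every $p$. The limiting Type I error of the Wald test thus tends to one with $p$, although every candidate propensity score model is correct.

\section{Data-Adaptive Weighting and Allocation via Resampling}\label{sec:gen}

Fix, given $\bX$, an ordered partition of the participants into blocks of bounded size, and fix $\rho>0$. Call a block \emph{regular} if, given the assignments in earlier blocks,
\begin{itemize}
\item each member receives each treatment with probability at least $\rho$, and
\item each pair of distinct members receives each of the four treatment combinations with probability at least $\rho$.
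\end{itemize}
Write $p_i$ and $p_{ij}$ for these conditional probabilities, evaluated at the assignments actually made. Let $N$ be the number of participants in blocks that are not regular.

Simple randomization, biased coins and minimization with a random element have $N=0$, with blocks of size one. Stratified 1:1 permuted blocks of bounded size at least four also have $N=0$. Suppose fair coin tosses are repeated until an arbitrary balance criterion is met, and each attempt succeeds with probability $a$. Then $E(N)\le8\log(1/a)$, with blocks of size one and $\rho=1/4$ (Appendix \ref{app:ass}).

The method has three steps.
\begin{itemize}[left=2em]
\item[\textbf{Step 1:}] \textbf{Rerunning.} Run the whole procedure again on $\bX$, independently of the trial. This gives $(Z^*,W^*)$ and the imbalance vector $e^*$.
\item[\textbf{Step 2:}] \textbf{Evaluation.} For members of regular blocks put $\xi_i^*=e_i^*(Z_i)R_i/p_i$. With sums restricted to regular blocks, compute
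\begin{align*}
T^*&=\frac1{\sqrt n}\sum_i\xi_i^*,\\
v^*&=\frac1n\sum_i\Big\{\xi_i^{*2}-\frac{1(Z_i^*=Z_i)}{p_i}(W_i^*R_i+D_i-\hat\theta)^2\Big\}
+\frac1n\sum_{i\sim j}\xi_i^*\xi_j^*\Big(1-\frac{p_ip_j}{p_{ij}}\Big).
\end{align*}
Here $i\sim j$ runs over ordered pairs of distinct members of the same block. Regularity, $p_i$ and $p_{ij}$ refer to the actual trial.
\item[\textbf{Step 3:}] \textbf{Averaging.} With $E^*$ the average over reruns and $L\ge1$ a cut-off, put
\[
\hat\varphi(t)=E^*\big(e^{\ii tT^*+t^2v^*/2}\big),\qquad
\hat H(x)=\frac12+\frac1\pi\int_0^L E^*\big[\sin\{t(x-T^*)\}\,e^{t^2v^*/2}\big]\frac{dt}{t}.
\]
\end{itemize}
The quantity $v^*$ estimates the excess variance in $T^*$, and the factor $e^{t^2v^*/2}$ removes it.

\subsection{Inference and Theoretical Properties}

Let $\varphi$ be the characteristic function of $H$, and put $\varepsilon=\kappa\{1+E(N)\}$. Constants $C$ and $c$ depend only on $\rho$ and on the bound $B$ in Appendix \ref{app:ass}. In particular, they do not depend on the covariates or the algorithms.

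\begin{theorem}[Estimation of the sampling distribution]\label{thm:main}
Assume that the procedure is outcome-blind, and that the outcomes, predictions, block sizes and empirical fourth moment of the weights are bounded (Assumptions \ref{as:blind} and \ref{as:bound}). If $\varepsilon\le1$, then for every real $t$,
\begin{equation}\label{eq:cf}
E|\hat\varphi(t)-\varphi(t)|\le C|t|e^{Ct^2}\varepsilon^{1/4}.
\end{equation}
If also the outcome variances are bounded below (Assumption \ref{as:noise}), then
\begin{equation}\label{eq:kol}
E\sup_x|\hat H(x)-H(x)|\le Ce^{CL^2}\varepsilon^{1/4}+Ce^{-cL^2}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. From now on we take $L=\{\log(1/\varepsilon)\}^{1/4}$ for small $\varepsilon$, so that the bound in \eqref{eq:kol} tends to zero with $\varepsilon$. Taking $L^2$ to be a small multiple of $\log(1/\varepsilon)$ would make it a positive power of $\varepsilon$. The sequence $T$ need not be centered, tight or asymptotically normal. Bound \eqref{eq:cf} also applies to non-random potential outcomes.

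The next theorem shows that the condition on $\kappa$ cannot be weakened.

\begin{theorem}[Consistency is necessary and sufficient]\label{thm:iff}
Consider a sequence of procedures as in Theorem \ref{thm:main} for which $E(N)$ is bounded. The following are equivalent, where uniformity is over all outcome distributions that satisfy Assumptions \ref{as:blind}--\ref{as:noise}.
\begin{enumerate}[label=(\roman*)]
\item $\hat\theta-\theta_n\to0$ in probability, uniformly.
\item $\kappa\to0$.
\item Some estimator of $H$ is uniformly consistent in the supremum norm.
\end{enumerate}
When they hold, $\hat H$ is such an estimator.
\end{theorem}

The proof is in Appendix \ref{app:iff}.

\paragraph{Confidence intervals.}
Put $\hat q(u)=\inf\{x:\hat H(x)\ge u\}$ and
\[
I=\big[\hat\theta-\hat q(1-\alpha/2)/\sqrt n,\ \ \hat\theta-\hat q(\alpha/2)/\sqrt n\big].
\]
For a non-normal $F$, adding Neyman's term need not move the quantiles outwards. We therefore also define a protected interval. Call a distribution function $F'$ \emph{compatible} if $F'*N(0,u^2)$ is within $L^{-1/2}$ of $\hat H$ in the supremum norm, for some $u\ge0$. Let $I^+$ be the convex hull of $I$ and of the analogous intervals formed from all compatible $F'$.

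\begin{corollary}[Asymptotic coverage]\label{cor:ci}
Suppose that Assumptions \ref{as:blind}--\ref{as:noise} hold and $\varepsilon\to0$.
\begin{enumerate}[label=(\alph*)]
\item If $\omega\to0$, then $P(\theta_n\in I)\to1-\alpha$.
\item Let participants be i.i.d., let probabilities be unconditional, and let $\varepsilon\to0$ in probability. If $\sup_x|F(x)-F_n^\circ(x)|\to0$ in probability for some non-random distribution functions $F_n^\circ$, then $P(\theta\in I)\to1-\alpha$. Without this condition on $F$,
\[
\limsup P(\theta\notin I)\le\alpha\{1+\log(2/\alpha)\}.
\]
\item Without any condition on $\omega$ or $F$, $\liminf P(\theta_n\in I^+)\ge1-\alpha$. If the supremum distance from $F$ to the set of normal distributions tends to zero, the ratio of the lengths of $I^+$ and $I$ tends to one in probability.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:ci}. Part (a) includes the null hypothesis of no mean effect at any covariate value, and alternatives close to it. The condition in (b) excludes, for example, an algorithm that switches between different methods according to a chance fluctuation in a covariate mean. Even then, $\alpha=0.0075$ guarantees 95\% asymptotic coverage of $\theta$.

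\section{Data-Adaptive Propensity Scores Using a Concordance Bootstrap}\label{sec:boot}

Now suppose that treatment is allocated by independent fair coin tosses. Put $s_i=2Z_i-1$. Let $W_i^\circ=2s_i$ be the weights based on the true propensity score, and let $\hat\theta^\circ$ be the corresponding estimator \eqref{eq:est}. Define
\[
\delta^2=E\Big\{\frac1n\sum_i(W_i-W_i^\circ)^2\Big\}.
\]
For fitted propensity scores bounded away from zero and one, $\delta^2$ is of the order of their in-sample mean squared error. The learner may be stepwise regression, a cross-validated Lasso, a forest or a neural network, with or without cross-fitting. When $\delta\to0$, no deconvolution is needed.
\begin{itemize}[left=2em]
\item[\textbf{Step 1:}] \textbf{Refitting.} Toss new coins $Z^*$ and refit the propensity score to obtain $W^*$.
\item[\textbf{Step 2:}] \textbf{Evaluation.} Using the participants whose two assignments agree, compute
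\[
\tilde T^*=\frac2{\sqrt n}\sum_{i:\,Z_i^*=Z_i}(W_i^*R_i+D_i-\hat\theta^\circ).
\]
\item[\textbf{Step 3:}] \textbf{Quantiles.} Use $\tilde H(x)=P^*(\tilde T^*\le x)$ in place of $\hat H$.
\end{itemize}

\subsection{Inference and Theoretical Properties}

\begin{theorem}[Validity for consistent propensity score learners]\label{thm:boot}
Assume simple 1:1 randomization, Assumptions \ref{as:blind}--\ref{as:noise}, and $\delta\to0$. Then $E\sup_x|\tilde H(x)-H(x)|\to0$, and Corollary \ref{cor:ci} holds for $\tilde H$ with $\varepsilon$ replaced by $\delta^2+1/n$.

Suppose further that $h$ is replaced throughout by predictions $\hat h$ that may depend on all the data. Put $r_n^2=n^{-1}\sum_{i,z}\{\hat h_i(z)-h_i(z)\}^2$. Assume that the replacement changes $\hat\theta^\circ$ by $o_P(n^{-1/2})$, and that $r_n(1+\sqrt n\,\delta)\to0$ in probability. Then $\tilde H$ remains consistent, and parts (a) and (b) of Corollary \ref{cor:ci} continue to hold.
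\end{theorem}

The proof is in Appendix \ref{app:boot}. The condition on $\hat\theta^\circ$ is what \citet[Appendices A.2 and A.3]{vdv} derive for cross-fitted and for ultra-sparse outcome models, with $h$ the possibly misspecified limit. For a parametric outcome model with $r_n=O_P(n^{-1/2})$, the product condition follows from $\delta\to0$. The theorem covers the example of Section \ref{sec:example}, once the fitted probabilities are truncated away from zero and one.

\section{Enhancing precision: Replacing selection by pre-specified features}\label{sec:fixed}

We remain in the setting of Section \ref{sec:boot} and ask whether adapting the propensity score model to the realized assignments gains anything. Let $e^\circ$ be the imbalance vector of $W^\circ$, and define the $n\times2n$ matrix
\[
M=E\{s(e-e^\circ)^\top\}.
\]
It records how the learner responds, on average, to each assignment, and it can be computed from $\bX$ alone. Our features are its left singular vectors with singular value above $\sqrt\delta$. Let $\Pi$ be the projection onto their span, and let $J=\{j:\Pi_{jj}\le\sqrt\delta\}$. Put
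\begin{align*}
\bar\theta&=\hat\theta^\circ-\frac2n\sum_{j\in J}\sum_{i\ne j}s_j\Pi_{ji}R_i,\\
\hat\varsigma^2&=\frac1n\sum_j\big\{W_j^\circ R_j+D_j-\hat\theta^\circ-2\cdot1(j\in J)s_j(\Pi R)_j\big\}^2 .
\end{align*}
The estimator $\bar\theta$ is a linearized form of weighting by a least squares propensity score on these features, with each participant's own contribution removed. Such diagonal-free estimators are known for given features \citep{chiang,lu,gu}. What we add is the choice of features and the comparison with an arbitrary learner.

\begin{theorem}[Pre-specification loses nothing to first order]\label{thm:fixed}
Assume simple 1:1 randomization, Assumptions \ref{as:blind}--\ref{as:noise}, and $\delta\le1$. There are at most $n\delta$ features, $\bar\theta$ is exactly unbiased for $\theta_n$, and
\[
nE(\bar\theta-\theta_n)^2\le\min\big\{nE(\hat\theta-\theta_n)^2,\ nE(\hat\theta^\circ-\theta_n)^2\big\}+C\sqrt\delta .
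\]
If $\delta\to0$, then $(\bar\theta-\theta_n)/\Var(\bar\theta)^{1/2}\Rightarrow N(0,1)$ and $\hat\varsigma^2=n\Var(\bar\theta)+\omega^2+o_P(1)$.
\end{theorem}

The proof is in Appendix \ref{app:fixed}. The same features work for all outcome distributions, and hence for all endpoints of the trial. When $\delta\to0$, the Wald interval is asymptotically valid for $\theta_n$, and it is exact if $\omega\to0$.

\section{Discussion}\label{sec:disc}

For the outcome-blind parts of a trial, it is enough to pre-specify algorithms. Under our boundedness and non-degeneracy conditions, uniform consistency of the point estimator already makes valid inference possible. Whether $\varepsilon$ is small can be checked from the baseline data.

Outcome-blindness cannot simply be dropped. Under simple 1:1 randomization, let $X=\pm1$, and let $Y-X=\pm1$ have mean $a/\sqrt n$ in both arms. Use the weights $W^\circ$, with $h=X$ if the sample mean of $Y-X$ is positive and $h=0$ otherwise. This estimator is root-$n$ consistent, and $H$ tends to $\Phi(a)N(0,4)+\{1-\Phi(a)\}N(0,8)$. Different values of $a$ give contiguous data distributions, so $H$ cannot be estimated uniformly, as in \citet{leeb}.

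Several limitations remain. Matched pairs are not covered, and deterministic minimization may make $N$ too large. Exact coverage for the population effect uses the condition in Corollary \ref{cor:ci}(b). Outcome-adaptive predictions are treated only in Theorem \ref{thm:boot}. We have not optimized the rates, and we have not studied small-sample performance by simulation. Such a study would be needed before using Step 3 of Section \ref{sec:gen} in a small trial, because deconvolution amplifies noise.

\appendix
\section{Theoretical derivations}\label{app}

\subsection{Assumptions}\label{app:ass}

Put $R_i(z)=Y_i(z)-h_i(z)$, and fix $B\ge2$.

\begin{assumption}[Outcome-blindness]\label{as:blind}
Given $\bX$, the $n$ pairs $(Y_i(0),Y_i(1))$ and the pair $(Z,W)$ are mutually independent. The distribution of $(Z,W)$ given $\bX$ is known.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
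Almost surely, $|R_i(z)|\le B$, $|D_i|\le B$ and $n^{-1}\sum_iW_i^4\le B$. Each block has at most $B$ members.
\end{assumption}

\begin{assumption}[Non-degenerate noise]\label{as:noise}
$\Var\{Y_i(z)\}\ge1/B$ for all $i$ and $z$.
\end{assumption}

The condition on the weights can be enforced without looking at outcomes, for instance by truncation.

We record three consequences. Put $m_i(z)=E\{R_i(z)\}$, $\nu_i(z)=\Var\{R_i(z)\}$ and $\eta_i=R_i-m_i(Z_i)$. Since $\tau_i=m_i(1)-m_i(0)+D_i$,
\begin{equation}\label{eq:dec}
T=n^{-1/2}\langle e,m\rangle+n^{-1/2}\sum_iW_i\eta_i .
\end{equation}
Given $(Z,W)$, the $\eta_i$ are independent, bounded and centered.

Second, for every vector $g$ independent of $e$,
\begin{equation}\label{eq:op}
E\big(\langle e,g\rangle^2\mid g\big)\le n\kappa\|g\|^2 .
\end{equation}
As $\kappa\ge1/n$, it follows that $E(\hat\theta-\theta_n)^2\le C\kappa$. Also $|\hat\theta|\le C$.

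Third, by \eqref{eq:op} and Chebyshev's inequality, the event $\mathcal G=\{n^{-1}\sum_iZ_iW_i\ge1/2\}$ has probability at least $1-4\kappa$. On $\mathcal G$, Assumption \ref{as:noise} gives $\Var(T\mid Z,W)\ge1/(4B)$. By the Berry--Esseen theorem, the distribution function of $T$ given $(Z,W)$ is then within $C/\sqrt n$ of the normal one with the same mean and variance. Hence, for all $x$ and all $a\ge0$,
\begin{equation}\label{eq:anti}
F(x+a)-F(x-)\le C(a+\sqrt\kappa),
\end{equation}
and the same holds for $H$.

Finally, consider the rerandomization design of Section \ref{sec:gen}. Its Kullback--Leibler divergence from fair coin tossing is $\log(1/a)$. The chain rule and Pinsker's inequality give $\log(1/a)\ge2\sum_iE(p_i-1/2)^2\ge E(N)/8$, as claimed there.

\subsection{Theorem \ref{thm:main}: Estimation of the sampling distribution}\label{app:main}

For a finite real sequence $\zeta=(\zeta_k)$, put
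\[
\mathcal E(\zeta)=\exp\Big(\ii t\sum_k\zeta_k+\frac{t^2}2\sum_k\zeta_k^2\Big).
\]
The following lemma is the device of \citet{mcleish}.

\begin{lemma}\label{lem:mc}
Let $\zeta_k$ be martingale differences with $\sum_k\zeta_k^2\le C$ and $\sum_k|\zeta_k|^3\le C/\sqrt n$ almost surely. Then $|E\,\mathcal E(\zeta)-1|\le C|t|^3e^{Ct^2}/\sqrt n$.
\end{lemma}

\noindent\emph{Proof.}
For real $x$, both $e^{\ii x+x^2/2}$ and $1+\ii x$ have modulus at most $e^{x^2/2}$, and they differ by at most $C|x|^3e^{x^2/2}$. Replacing one factor at a time shows that $\mathcal E(\zeta)$ is within the stated bound of $\prod_k(1+\ii t\zeta_k)$. This product has mean one. \done

\medskip
In the rest of this subsection, $E$ averages over both the trial and the reruns, and $E_O$ averages over the trial with the reruns fixed. Define the following functions of a rerun:
\[
\mu_i=\sum_ze_i^*(z)m_i(z),\qquad \mu=\frac1{\sqrt n}\sum_i\mu_i,\qquad
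\sigma^2=\frac1n\sum_iW_i^{*2}\nu_i(Z_i^*),\qquad A=e^{\ii t\mu-t^2(\sigma^2+\omega^2)/2}.
\]

\paragraph{Part 1: The target.}
Condition on $(Z,W)$ in \eqref{eq:dec}, and replace each $\eta_i$ by a normal variable with the same mean and variance. This changes the characteristic function by at most $C|t|^3n^{-3/2}\sum_i|W_i|^3$. Since $(Z^*,W^*)$ has the same distribution as $(Z,W)$,
\begin{equation}\label{eq:p1}
|\varphi(t)-E^*A|\le C|t|^3/\sqrt n .
\end{equation}

\paragraph{Part 2: The resampling error is a martingale.}
Let $\mathcal B_k$ be the $k$th block and $I_k$ the indicator that it is regular. Let $\mathcal F_k$ be generated by the reruns and by the $(Z_i,Y_i)$ in the first $k$ blocks. Then $I_k$ is $\mathcal F_{k-1}$-measurable. By Assumption \ref{as:blind}, the assignment probabilities of block $k$ given $\mathcal F_{k-1}$ are those given the earlier assignments. The potential outcomes of the block are independent of $\mathcal F_{k-1}$ and of its assignments, jointly.

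Put $a_i=W_i^*R_i+D_i-\theta_n$ and $\bar\tau_i=\tau_i-\theta_n$. Note that $W_i^*m_i(Z_i^*)+D_i-\theta_n=\mu_i+\bar\tau_i$. On $\{I_k=1\}$, for distinct $i,j\in\mathcal B_k$, summing over the possible assignments gives
\begin{equation}\label{eq:ht}
\begin{gathered}
E(\xi_i^*\mid\mathcal F_{k-1})=\mu_i,\qquad
E\Big(\xi_i^*\xi_j^*\frac{p_ip_j}{p_{ij}}\,\Big|\,\mathcal F_{k-1}\Big)=\mu_i\mu_j,\\
E\Big\{\frac{1(Z_i^*=Z_i)}{p_i}a_i^2\,\Big|\,\mathcal F_{k-1}\Big\}=W_i^{*2}\nu_i(Z_i^*)+(\mu_i+\bar\tau_i)^2 .
\end{gathered}
\end{equation}
Hence the variables
\[
\zeta_k=\frac{I_k}{\sqrt n}\sum_{i\in\mathcal B_k}(\xi_i^*-\mu_i)
\]
are martingale differences. In regular blocks $|\xi_i^*|+|\mu_i|\le C(1+|W_i^*|)$, so they satisfy the bounds of Lemma \ref{lem:mc}.

The difference $\mu+\sum_k\zeta_k-T^*$ equals $n^{-1/2}\sum\mu_i$, summed over the $N$ participants outside regular blocks. This set is independent of $e^*$, so \eqref{eq:op} gives
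\begin{equation}\label{eq:Tstar}
E\Big|T^*-\mu-\sum_k\zeta_k\Big|\le C\{\kappa E(N)\}^{1/2}\le C\sqrt\varepsilon .
\end{equation}

We next show that
\begin{equation}\label{eq:vstar}
E\Big|v^*-\sum_k\zeta_k^2+\sigma^2+\omega^2\Big|\le C\sqrt\varepsilon .
\end{equation}
Replacing $\hat\theta$ by $\theta_n$ changes $v^*$ by at most $C|\hat\theta-\theta_n|$, which has mean at most $C\sqrt\kappa$. After this replacement, $v^*-\sum_k\zeta_k^2=n^{-1}\sum_kU_k$, where, with sums over $\mathcal B_k$,
\[
U_k=I_k\Big[\Big(\sum_i\xi_i^*\Big)^2-\Big\{\sum_i(\xi_i^*-\mu_i)\Big\}^2-\sum_{i\ne j}\xi_i^*\xi_j^*\frac{p_ip_j}{p_{ij}}-\sum_i\frac{1(Z_i^*=Z_i)}{p_i}a_i^2\Big].
\]
By \eqref{eq:ht}, the first two terms together have conditional mean $(\sum_i\mu_i)^2$. All terms that are quadratic in the $\mu_i$ then cancel, and
\[
E(U_k\mid\mathcal F_{k-1})=-I_k\sum_{i\in\mathcal B_k}\big\{W_i^{*2}\nu_i(Z_i^*)+\bar\tau_i^2+2\bar\tau_i\mu_i\big\}.
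\]
Three estimates now give \eqref{eq:vstar}.
\begin{itemize}
\item Since $U_k^2\le C\sum_{i\in\mathcal B_k}(1+W_i^{*4})$, the martingale $n^{-1}\sum_k\{U_k-E(U_k\mid\mathcal F_{k-1})\}$ has second moment at most $C/n$.
\item Replacing every $I_k$ by one changes $n^{-1}\sum_kE(U_k\mid\mathcal F_{k-1})$ by at most $C\sqrt{N/n}$, by the Cauchy--Schwarz inequality.
\item By \eqref{eq:op}, $n^{-1}\sum_i\bar\tau_i\mu_i$ has second moment at most $C\kappa$.
\end{itemize}

The quantities $|v^*|$, $\sum_k\zeta_k^2$, $\sigma^2$ and $\omega^2$ are all at most $C$. Therefore \eqref{eq:Tstar} and \eqref{eq:vstar} imply
\begin{equation}\label{eq:p2}
E\big|\hat\varphi(t)-E^*\{A\,\mathcal E(\zeta)\}\big|\le C|t|e^{Ct^2}\sqrt\varepsilon .
\end{equation}
Here and below, higher powers of $|t|$ are absorbed into $e^{Ct^2}$.

\paragraph{Part 3: Independent reruns have nearly orthogonal errors.}
Let $\zeta'$ come from a second, independent rerun and the same trial. We can write $\zeta_k=n^{-1/2}\langle e^*,g_k\rangle$. Here $g_k$ has entries $I_k\{1(Z_i=z)R_i/p_i-m_i(z)\}$ for $i\in\mathcal B_k$, and zero otherwise. The $g_k$ depend only on the trial, have disjoint supports, and satisfy $\|g_k\|\le C$. Thus
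\[
\sum_k\zeta_k\zeta_k'=n^{-1/2}\Big\langle e^*,\sum_k\zeta_k'g_k\Big\rangle,\qquad\Big\|\sum_k\zeta_k'g_k\Big\|^2\le C\sum_k\zeta_k'^2\le C .
\]
The vector $\sum_k\zeta_k'g_k$ is independent of $e^*$, so \eqref{eq:op} yields $E|\sum_k\zeta_k\zeta_k'|\le C\sqrt\kappa$.

Now use the identity
\[
\mathcal E(\zeta)\,\overline{\mathcal E(\zeta')}=\mathcal E(\zeta-\zeta')\exp\Big(t^2\sum_k\zeta_k\zeta_k'\Big).
\]
With both reruns fixed, Lemma \ref{lem:mc} applies to $\zeta$, to $\zeta'$ and to $\zeta-\zeta'$. Consequently
\[
\Big|E_O\big[\{\mathcal E(\zeta)-1\}\{\overline{\mathcal E(\zeta')}-1\}\big]\Big|\le Ct^2e^{Ct^2}\Big(n^{-1/2}+E_O\Big|\sum_k\zeta_k\zeta_k'\Big|\Big).
\]
The factor $A$ depends only on the rerun, and $|A|\le1$. Writing a squared average as an average over two reruns, we obtain
\[
E\big|E^*[A\{\mathcal E(\zeta)-1\}]\big|^2\le Ct^2e^{Ct^2}\sqrt\kappa .
\]
Together with \eqref{eq:p2}, this gives
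\begin{equation}\label{eq:p3}
E|\hat\varphi(t)-E^*A|\le C|t|e^{Ct^2}\varepsilon^{1/4}.
\end{equation}
Combining \eqref{eq:p3} with \eqref{eq:p1} proves \eqref{eq:cf}.

\paragraph{Part 4: Inversion.}
For $u\ge0$ define
\[
\Psi_L(y,u)=\frac12+\frac1\pi\int_0^L\sin(ty)\,e^{-t^2u/2}\frac{dt}t .
\]
By \eqref{eq:p3},
\[
E\sup_x\big|\hat H(x)-E^*\Psi_L(x-\mu,\sigma^2+\omega^2)\big|\le\frac1\pi\int_0^LE|\hat\varphi(t)-E^*A|\frac{dt}t\le Ce^{CL^2}\varepsilon^{1/4}.
\]
The function $\Psi_L$ is bounded by an absolute constant, by the second mean value theorem and the boundedness of the sine integral. For $u\ge1/(4B)$ and $L\ge1$, it is within $Ce^{-cL^2}$ of $\Psi_\infty(y,u)=\Phi(y/\sqrt u)$. Split the average over reruns according to the event $\mathcal G$, and use the Berry--Esseen bound of Appendix \ref{app:ass}. This gives
\[
\sup_x\big|E^*\Psi_L(x-\mu,\sigma^2+\omega^2)-H(x)\big|\le C(e^{-cL^2}+\kappa+n^{-1/2}),
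\]
which proves \eqref{eq:kol}. \done

\subsection{Theorem \ref{thm:iff}: Consistency is necessary and sufficient}\label{app:iff}

Statement (ii) implies (i) by Appendix \ref{app:ass}, and it implies (iii) by Theorem \ref{thm:main}.

Suppose that (ii) fails. Along a subsequence, $\lambda=\lambda_{\max}\{E(ee^\top)\}\ge c_0n$ for some $c_0>0$. For an independent copy $e'$ of $e$, we have $E\langle e,e'\rangle^2=\tr[\{E(ee^\top)\}^2]\ge\lambda^2$. Let $e''$ be $e'$ with all entries larger than $K$ in absolute value set to zero. Assumption \ref{as:bound} gives $\|e'-e''\|^2\le Cn/K^2$ and $\|e\|^2\le Cn$. For a large fixed $K$, therefore, $E\langle e,e''\rangle^2\ge(c_0n/2)^2$. Some realization of $e''/K$ is thus a non-random vector $g\in[-1,1]^{2n}$ with
\[
E(\langle e,g\rangle/n)^2\ge c_1>0 .
\]

Take all $R_i(z)$ independent with values $\pm1$. If their means are $g/2$, then \eqref{eq:dec} gives $E(\hat\theta-\theta_n)^2\ge c_1/4$. Since $\hat\theta-\theta_n$ is bounded, (i) fails.

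Next let $P_0$ and $P_1$ give the $R_i(z)$ the means $0$ and $g/(2\sqrt n)$, respectively. Write $H_0$ and $H_1$ for the corresponding targets. All these distributions satisfy the assumptions. The likelihood ratio has second moment
\[
\prod_{i,z}\{1+g_i(z)^2/(4n)\}\le e^{1/2}
\]
under $P_0$, so $P_1$ is contiguous to $P_0$. By \eqref{eq:dec}, the second moment of $H_1$ exceeds that of $H_0$ by at least $c_1/4-C/n$, while both fourth moments are at most $C$. For every $a>0$, the difference of the second moments is at most $2a^2\sup|H_1-H_0|+C/a^2$. Hence $\sup|H_1-H_0|$ stays bounded away from zero. An estimator that approaches $H_0$ under $P_0$ also does so under $P_1$, so (iii) fails. \done

\subsection{Corollary \ref{cor:ci}: Asymptotic coverage}\label{app:ci}

Put $\Delta=\sup|\hat H-H|$. By Theorem \ref{thm:main}, $\Delta=o_P(L^{-1/2})$. By \eqref{eq:anti}, $|H\{\hat q(u)\}-u|\le\Delta+C\sqrt\kappa$. Thus coverage of $\theta_n$ by $I$ is decided by whether $H(T)$ lies in $[\alpha/2,1-\alpha/2]$, up to an $o_P(1)$ change of the endpoints. The same holds for $\theta$ with $H(T+G_n)$ in place of $H(T)$, where $G_n=\sqrt n(\theta_n-\theta)$.

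(a) By \eqref{eq:anti}, $\sup|H-F|\le C(\omega+\sqrt\kappa)\to0$, and the largest jump of $F$ tends to zero. So $H(T)$ is asymptotically uniform.

(b) It suffices to consider subsequences along which the unconditional variance of $\tau_1$ converges, say to $\omega_\infty^2$. Then $\omega\to\omega_\infty$ in probability and $G_n\Rightarrow N(0,\omega_\infty^2)$.

Suppose first that $F$ is close to $F_n^\circ$, and put $H_n^\circ=F_n^\circ*N(0,\omega_\infty^2)$. The function $F_n^\circ$ inherits \eqref{eq:anti}, with $o(1)$ in place of $\sqrt\kappa$. Therefore $\sup|H-H_n^\circ|=o_P(1)$. As $G_n$ is a function of $\bX$, also
\[
P(T+G_n\le x)=E\,F(x-G_n)=H_n^\circ(x)+o(1)
\]
uniformly in $x$. So $H(T+G_n)$ is asymptotically uniform.

Now drop the condition on $F$. If $\omega_\infty=0$, then $G_n=o_P(1)$, and \eqref{eq:anti} reduces the claim to (a). Otherwise $\omega>0$ with probability tending to one, and we can choose $q$, a function of $\bX$, with $H(q)=1-u$. For an independent standard normal $G$,
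\[
u=P(T+\omega G\ge q\mid\bX)\ge P(T+G_n\ge q\mid\bX)\,\{1-\Phi(G_n/\omega)\}.
\]
The last factor is asymptotically uniform. Hence
\[
\limsup P\{H(T+G_n)>1-u\}\le\int_0^1\min(1,u/y)\,dy=u\{1+\log(1/u)\}.
\]
Treat the lower tail in the same way, and let $u$ decrease to $\alpha/2$.

(c) With probability tending to one, $\Delta\le L^{-1/2}$, and then $F$ is compatible. The interval formed from the quantiles of $F$ covers $\theta_n$ with probability at least $1-\alpha$. This proves the first claim.

If $F$ is asymptotically normal, so is $H$. Shift and rescale so that $H\Rightarrow N(0,1)$, and work on the event $\Delta\le L^{-1/2}$. Any sequence of compatible $F'$ then satisfies $F'*N(0,u_n^2)\Rightarrow N(0,1)$ for some $u_n$. By characteristic functions, every subsequence has a further subsequence along which $u_n\to u\le1$ and $F'\Rightarrow N(0,1-u^2)$. So the two quantiles of $F'$ lie within $\pm\{\Phi^{-1}(1-\alpha/2)+o(1)\}$, uniformly over compatible $F'$. The two quantiles of $\hat H$ tend to $\pm\Phi^{-1}(1-\alpha/2)$, and $I\subseteq I^+$. The ratio of the lengths therefore tends to one. \done

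\subsection{Theorem \ref{thm:boot}: The concordance bootstrap}\label{app:boot}

Use blocks of size one, so that $p_i=1/2$ and $N=0$. Put $\bar\varepsilon=\delta^2+1/n$. Since $e_i^\circ(0)=e_i^\circ(1)=s_i$ and $E\|e-e^\circ\|^2=n\delta^2$, we have $\kappa\le C\bar\varepsilon$.

Write $C_i=1(Z_i^*=Z_i)$, so that $2C_i-1=s_i^*s_i$. Given the trial, these are independent fair signs. Let $a_i$ be as in Appendix \ref{app:main}, and put $b_i=W_i^\circ R_i+D_i-\theta_n$. Since $\xi_i^*=2C_iW_i^*R_i-W_i^\circ R_i$, we have
\[
\tilde\xi_i:=2C_ia_i-b_i=\xi_i^*+s_i^*s_i(D_i-\theta_n).
\]
Because $\sum_i(W_i^\circ R_i+D_i-\hat\theta^\circ)=0$,
\[
\tilde T^*=\frac1{\sqrt n}\sum_i\tilde\xi_i-\frac{\hat\theta^\circ-\theta_n}{\sqrt n}\sum_is_i^*s_i .
\]
The last term has second moment at most $C/n$.

With blocks of size one, Parts 2 and 3 of Appendix \ref{app:main} use three properties of $\xi_i^*$:
\begin{itemize}
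\item its conditional mean is $\mu_i$;
\item it is bounded by $C(1+|W_i^*|)$;
\item $\xi_i^*-\mu_i$ is linear in participant $i$'s coordinates of a rerun vector satisfying \eqref{eq:op}, with bounded coefficients that depend only on the trial.
\end{itemize}
All three hold for $\tilde\xi_i$, with the rerun vector $(e^*,s^*)$ and with $C\bar\varepsilon$ in place of $\kappa$. So \eqref{eq:cf} holds with $\bar\varepsilon$ for the statistic $n^{-1/2}\sum_i\tilde\xi_i$ and the correction
\[
\tilde v=\frac1n\sum_i(\tilde\xi_i^2-2C_ia_i^2)=\frac1n\sum_i\big\{2C_i(a_i-b_i)^2-s_i^*s_ib_i^2\big\}.
\]
When $C_i=1$, we have $a_i-b_i=(W_i^*-2s_i^*)R_i$. Hence $E|\tilde v|\le C(\delta^2+n^{-1/2})$, and the correction can be omitted:
\[
E\big|E^*(e^{\ii t\tilde T^*})-\varphi(t)\big|\le C|t|e^{Ct^2}\bar\varepsilon^{1/4}.
\]
Esseen's smoothing inequality, in the form of \citet[Chapter V, Theorem 1]{petrov}, implies that
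\[
\sup|\tilde H-H|\le C\int_0^L\big|E^*(e^{\ii t\tilde T^*})-\varphi(t)\big|\frac{dt}t+C\sup_x\{H(x+C/L)-H(x)\}.
\]
By \eqref{eq:anti}, with $L=\{\log(1/\bar\varepsilon)\}^{1/4}$ the right side has mean $O(1/L)=o(L^{-1/2})$. Appendix \ref{app:ci} therefore applies.

For estimated predictions, write
\begin{align*}
\hat\theta&=\hat\theta^\circ+\frac1n\sum_i(W_i-W_i^\circ)R_i,\\
\tilde T^*&=\frac1{\sqrt n}\sum_i\big\{2C_i(W_i^*-2s_i^*)R_i+s_i^*s_i(W_i^\circ R_i+D_i-\hat\theta^\circ)\big\}.
\end{align*}
By the Cauchy--Schwarz inequality, replacing $h$ by $\hat h$ changes $\sqrt n\,\hat\theta$ by $o_P(1)+O_P(\sqrt n\,\delta r_n)=o_P(1)$. Given the trial, the change in $\tilde T^*$ has root mean square at most $C(\sqrt n\,\delta r_n+r_n)$. This follows from the Cauchy--Schwarz inequality for the first term and from independence of the signs for the second. By \eqref{eq:anti}, such changes affect neither the consistency of $\tilde H$ nor the limits in (a) and (b). \done

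\subsection{Theorem \ref{thm:fixed}: Pre-specified features}\label{app:fixed}

The $s_j$ are orthonormal random variables. Bessel's inequality, applied to each coordinate of $e-e^\circ$, gives $\tr(MM^\top)\le n\delta^2$. Therefore
\[
\tr\Pi\le n\delta,\qquad|J^c|\le n\sqrt\delta,\qquad\|(\mathrm{Id}-\Pi)M\|_{\mathrm{op}}\le\sqrt\delta .
\]
For $i\ne j$, the sign $s_j$ is centered and independent of $R_i$. As $\hat\theta^\circ$ is unbiased, so is $\bar\theta$.

\paragraph{Expansion.}
Put $\gamma_i=m_i(0)+m_i(1)=E(2R_i)$ and $\ell_j=\gamma_j-1(j\in J)(\Pi\gamma)_j$. Then
\[
\sqrt n(\bar\theta-\theta_n)=\frac1{\sqrt n}\sum_j(\ell_js_j+W_j^\circ\eta_j)+Q,
\]
where
\[
Q=\frac1{\sqrt n}\sum_{j\in J}s_j\Big\{\Pi_{jj}\gamma_j-\sum_{i\ne j}\Pi_{ji}(2R_i-\gamma_i)\Big\}.
\]
Terms of the double sum that belong to different unordered pairs $\{i,j\}$ are uncorrelated. Hence $E(Q^2)\le Cn^{-1}\sum_{i,j}\Pi_{ij}^2\le C\delta$. The leading term has variance
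\[
\varsigma^2=\|\ell\|^2/n+\sigma_0^2,\qquad\text{where }\ \sigma_0^2=\frac4n\sum_iE\{\nu_i(Z_i)\}.
\]
Since $4/B\le\varsigma^2\le C$, it follows that $|n\Var(\bar\theta)-\varsigma^2|\le C\sqrt\delta$.

\paragraph{Comparison.}
On $J$, the vectors $\ell$ and $(\mathrm{Id}-\Pi)\gamma$ agree, and outside $J$ we have $|\ell_j|\le C$. Thus
\begin{equation}\label{eq:upper}
n\Var(\bar\theta)\le\|(\mathrm{Id}-\Pi)\gamma\|^2/n+\sigma_0^2+C\sqrt\delta .
\end{equation}
Since $nE(\hat\theta^\circ-\theta_n)^2=\|\gamma\|^2/n+\sigma_0^2$, this gives the comparison with $\hat\theta^\circ$.

For $\hat\theta$, note that $E(s\langle e,m\rangle)=\gamma+Mm$ and $W_i^2\ge4-4|W_i-W_i^\circ|$. By \eqref{eq:dec} and Bessel's inequality,
\[
nE(\hat\theta-\theta_n)^2\ge\|\gamma+Mm\|^2/n+\sigma_0^2-C\delta .
\]
Moreover,
\[
\|\gamma+Mm\|^2\ge\|(\mathrm{Id}-\Pi)(\gamma+Mm)\|^2\ge\|(\mathrm{Id}-\Pi)\gamma\|^2-2\sqrt\delta\,\|\gamma\|\,\|m\| .
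\]
As $\|\gamma\|\,\|m\|\le Cn$, the comparison with $\hat\theta$ follows from \eqref{eq:upper}.

\paragraph{Normality and variance estimation.}
For $j\in J$ we have $|(\Pi\gamma)_j|\le\Pi_{jj}^{1/2}\|\gamma\|$. So $\max_j|\ell_j|/\sqrt n\le C(n^{-1/2}+\delta^{1/4})\to0$. Lindeberg's theorem applies to the leading term and gives asymptotic normality.

In $\hat\varsigma^2$, replace $\hat\theta^\circ$ by $\theta_n$ and $2\Pi R$ by $\Pi\gamma$. This changes the vector of terms being squared by $o_P(\sqrt n)$ in Euclidean norm, because $E\|\Pi(2R-\gamma)\|^2\le C\tr\Pi$. The resulting terms are the independent variables $\bar\tau_j+\ell_js_j+W_j^\circ\eta_j$. The average of their squares has mean $\omega^2+\varsigma^2$, and its variance is at most $Cn^{-2}\sum_j(1+\ell_j^4)\to0$. Hence $\hat\varsigma^2=\varsigma^2+\omega^2+o_P(1)$. \done

\end{document}
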